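\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\S{\mathbb S}
\def\A{\mathbb A}
\def\H{\mathcal H}
\def\Vinf{V^\infty}
\def\piinf{\pi^\infty}
\def\KL{D_{\mathrm{KL}}}

\title{A Short Proof of the Fixed Point Estimates\\ for Variational Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Ying showed that, for a large prefactor, the fixed points of their
variational actor-critic algorithm recover the optimal policy, exactly without
entropy regularization and approximately with it. We derive both results from
one identity: a fixed point solves exactly the decision process in which its
own Bellman residual is added to the reward. The proof is elementary and
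improves the constants. We also make the notion of fixed point precise and
correct a factor in one formula.
\end{abstract}

\section{Introduction}

Let $(\S,\A,P,r,\gamma)$ be a Markov decision process (MDP) with finitely many
states and actions, $|\A|\ge2$, and discount $\gamma\in(0,1)$. Action $a$ in
state $s$ earns $r_{sa}$ and leads to state $t$ with probability $P^a_{st}$. A
policy $\pi$ assigns to each state a distribution $\pi_s=(\pi_{sa})_{a\in\A}$.
With $0\log0=0$, write
\[
P^\pi_{st}=\sum_a\pi_{sa}P^a_{st},\qquad
r^\pi_s=\sum_a\pi_{sa}r_{sa},\qquad
\H(\pi)_s=\sum_a\pi_{sa}\log\pi_{sa}.
\]
The matrix $R^\pi=(I-\gamma P^\pi)^{-1}=\sum_{j\ge0}(\gamma P^\pi)^j$ satisfies
\begin{equation}\label{eq:R}
R^\pi\ge I,\qquad R^\pi\mathbf 1=\frac{1}{1-\gamma}\mathbf 1.
\end{equation}
Here and below, inequalities and maxima of vectors and matrices are entrywise.
The value of $\pi$, without and with an entropy term of weight $\lambda\ge0$, is
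\[
V^\pi=R^\pi r^\pi,\qquad V^\pi_\lambda=V^\pi-\lambda R^\pi\H(\pi).
\]
The optimal values are $V^*=\max_\pi V^\pi$ and
$V^*_\lambda=\max_\pi V^\pi_\lambda$.

For a vector $V$, put $q_{sa}(V)=r_{sa}+\gamma\sum_tP^a_{st}V_t$. The optimal
policies have the following standard description. The value $V^*$ is attained
by the deterministic policy $\pi^*$ that plays a maximizer $a_s^*$ of
$a\mapsto q_{sa}(V^*)$ \cite[Chapter~6]{Put}. For $\lambda>0$, the value
$V_\lambda^*$ is attained only by
$(\pi^*_\lambda)_{sa}\propto\exp(q_{sa}(V^*_\lambda)/\lambda)$
\cite[Theorem~1]{GSP}. The action gap is
\[
g=\min_s\min_{a\ne a_s^*}\big(q_{sa_s^*}(V^*)-q_{sa}(V^*)\big).
\]

Actor-critic methods search for an optimal policy by updating a policy and a
value estimate together. The method of Zhu and Ying \cite{ZY} obtains both
updates from one objective, in which the squared Bellman residual carries a
prefactor $\beta$. Their main result locates the fixed points for large
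$\beta$. It consists of Theorem~3.6 for $\lambda=0$ and Theorem~3.10 for
$\lambda>0$, in the numbering of the arXiv version. Their proof, the only one
we know of, uses a proposition and six lemmas. It treats the two cases
separately, each time subtracting the optimal Bellman equation from the fixed
point equation and estimating the difference from both sides.

\medskip\noindent{\bf Contributions.}
We prove both theorems from the identity
\begin{equation}\label{eq:intro}
\Vinf=\max_\pi\,R^\pi\big(r^\pi-\lambda\H(\pi)+b\big),
\end{equation}
where $\Vinf$ is the value estimate at the fixed point and $b$ is the Bellman
residual there. Deleting $b$ from the right-hand side gives $V_\lambda^*$, and
deleting the entropy as well gives $V^*$. Both deleted terms are nonnegative
and bounded uniformly in $\pi$, so every value estimate can be read off from
\eqref{eq:intro}. The errors have a fixed sign, and the policy estimates then
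take a few lines. This removes the comparison arguments of
\cite[Proposition~3.1, Lemma~3.9]{ZY}, the mean value argument of
\cite[Lemma~3.8]{ZY}, and the separate comparison of $V^*_\lambda$ with $V^*$.
No result of \cite{ZY} is used.

The bounds hold for any positive state weights, and the threshold on $\beta$
for recovering $\pi^*$ is smaller than in \cite{ZY} by a factor of $3/\gamma$.
Two points in the printed statements need repair, whatever proof is used. For
$\lambda=0$, stationary points that the policy update cannot approach must be
excluded, as is done implicitly in \cite{ZY} (see Definition~\ref{def:fp}). For
$\lambda>0$, one formula has an extra factor $\gamma$ (see
Remark~\ref{rmk:gamma}).

\medskip\noindent{\bf Contents.}
Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:fp} proves
\eqref{eq:intro} and applies it without regularization
(Section~\ref{sec:nonreg}) and with it (Section~\ref{sec:reg}).
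Section~\ref{sec:ex} gives an example showing that the new threshold is
asymptotically sharp.

\section{Variational Actor-Critic}\label{sec:alg}

Fix $\beta>0$ and a probability vector $\rho$ on $\S$ with positive entries.
The Bellman residual of a pair $(V,\pi)$ is
\begin{equation}\label{eq:ell}
\ell(V,\pi)=(I-\gamma P^\pi)V-r^\pi+\lambda\H(\pi)
=(I-\gamma P^\pi)(V-V^\pi_\lambda).
\end{equation}
The objective in \cite{ZY} is $\sum_s\rho_s(-V_s+\frac\beta2\ell_s^2)$. Its
gradient in $V$ is
\[
G_V(V,\pi)=-\rho+\beta(I-\gamma P^\pi)^\top\big(\rho\odot\ell(V,\pi)\big),
\]
where $\odot$ is the entrywise product. Algorithm~1 of \cite{ZY} starts from a
soft-max policy, so $\pi^0>0$. With learning rates $\eta_V,\eta_\pi>0$, it
iterates
\begin{align}
V^{k+1}&=V^k-\eta_VG_V(V^k,\pi^k),\label{eq:critic}\\
\pi^{k+1}_{sa}&\propto\pi^k_{sa}\exp\Big(\eta_\pi\beta\rho_s\,
h\big(\ell_s(V^k,\pi^k)\big)
\big[q_{sa}(V^k)-\lambda\log\pi^k_{sa}\big]\Big).\label{eq:actor}
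\end{align}
The vanilla, clipping and flipping variants take $h(x)=x$, $\max(x,0)$ and
$|x|$. We only use that $h(x)=x$ for $x>0$.

In \cite[(3.1)]{ZY}, a fixed point is a pair left unchanged by
\eqref{eq:critic}--\eqref{eq:actor}. We call such a pair \emph{stationary}.
When $\lambda=0$, the update \eqref{eq:actor} leaves every deterministic policy
unchanged, so stationarity alone cannot imply optimality (see
Section~\ref{sec:ex}). The proof of \cite[Lemma~3.3]{ZY} in fact takes the
policy to be a limit of \eqref{eq:actor} from a positive initial policy. We
make this explicit.

\begin{definition}\label{def:fp}
A pair $(\Vinf,\piinf)$ is a \emph{fixed point} if $G_V(\Vinf,\piinf)=0$ and it
is the limit of some sequence $(V^k,\pi^k)$ that satisfies \eqref{eq:actor}
with $\pi^0>0$. No update rule is imposed on $V^k$.
\end{definition}

The definition covers each of the following.
\begin{itemize}
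\item Every stationary pair with a positive policy, by taking a constant
sequence. For $\lambda>0$ these are all the stationary pairs, since
\eqref{eq:actor} contains $\log\pi_{sa}$.
\item Every limit of the algorithm, since $G_V$ is continuous and
$V^{k+1}-V^k\to0$.
\item The limits with $V^k\equiv\Vinf$ considered in \cite[Lemma~3.3]{ZY}.
\end{itemize}
Like the theorems of \cite{ZY}, ours describe fixed points and do not assert
that the algorithm converges.

\begin{remark}
The closest precursor of \eqref{eq:intro} is due to Nachum et al.\
\cite[Theorem~2]{Algae}. For a related objective and a given policy, they
observe that the optimal critic is the value of that policy under a modified
reward. Identity \eqref{eq:intro} adds that, at a fixed point, the policy is
optimal for the modified reward. The tools we use are classical. The ratio
argument in Lemma~\ref{lem:fp} is the one showing that limits of interior
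orbits of the replicator dynamics are Nash equilibria \cite{HS}. The proof of
Lemma~\ref{lem:id} is the verification argument of dynamic programming
\cite{Put,YZ}. The entropy bias $\kappa$ below appears in
\cite[Proposition~3]{GSP}. The positivity of the residual and the use of the
action gap follow \cite[Lemmas~3.2 and~3.5]{ZY}; for action gaps see also
\cite{Far}.
\end{remark}

\section{Fixed Point Estimates}\label{sec:fp}

Throughout this section, $(\Vinf,\piinf)$ is a fixed point and
\[
b=\ell(\Vinf,\piinf),\qquad
\delta=\frac{1}{\beta(1-\gamma)^2\min_s\rho_s},\qquad
\kappa=\frac{\lambda\log|\A|}{1-\gamma}.
\]
The theorems of \cite{ZY} are stated for uniform $\rho$, in which case
$\delta=|\S|/(\beta(1-\gamma)^2)$. Lemma~\ref{lem:fp} unpacks the two
conditions in Definition~\ref{def:fp}, and Lemma~\ref{lem:id} is the identity
\eqref{eq:intro}. Both hold for all $\lambda\ge0$.

\begin{lemma}\label{lem:fp}
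{\rm(i)} For every $s$, one has $0<b_s\le(1-\gamma)\delta$.

{\rm(ii)} If $\lambda=0$, then $\piinf_s$ is supported on the maximizers of
$a\mapsto q_{sa}(\Vinf)$. If $\lambda>0$, then
$\piinf_{sa}\propto\exp(q_{sa}(\Vinf)/\lambda)$.
\end{lemma}

\begin{proof}
(i) The equation $G_V=0$ says that
$\beta\rho_sb_s=\sum_t\rho_tR^{\piinf}_{ts}$. By \eqref{eq:R}, this average
lies in $[\rho_s,1/(1-\gamma)]$.

(ii) Fix $s$ and let
$u_a=\lim_k\,[q_{sa}(V^k)-\lambda\log\pi^k_{sa}]$. This limit is $+\infty$ if
$\lambda>0$ and $\piinf_{sa}=0$, and is finite otherwise. Suppose that
$\piinf_{sa}>0$ and $u_{a'}>u_a$. Since $h(\ell_s(V^k,\pi^k))\to b_s>0$, there
is $c>1$ such that \eqref{eq:actor} multiplies the positive ratio
$\pi^k_{sa'}/\pi^k_{sa}$ by at least $c$ for every large $k$. This is
impossible, because the ratio has a finite limit. Hence every action in the
support of $\piinf_s$ maximizes $u$.

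For $\lambda=0$ this is the claim. For $\lambda>0$ it shows that $\max_au_a$ is
finite. Every action is then in the support, so
$u_a=q_{sa}(\Vinf)-\lambda\log\piinf_{sa}$ does not depend on $a$.
\end{proof}

\begin{lemma}\label{lem:id}
$\Vinf=\max_\pi\big(V^\pi_\lambda+R^\pi b\big)$, and $\piinf$ attains the
maximum.
\end{lemma}

\begin{proof}
For any policy $\pi$,
\[
\ell_s(\Vinf,\pi)=\Vinf_s-\sum_a\pi_{sa}q_{sa}(\Vinf)+\lambda\H(\pi)_s .
\]
By Lemma~\ref{lem:fp}(ii), this is smallest at $\pi=\piinf$. That is immediate
for $\lambda=0$, and for $\lambda>0$ the expression equals
$b_s+\lambda\KL(\pi_s\|\piinf_s)$. Now \eqref{eq:ell} and $R^\pi\ge0$ give
\[
\Vinf-V^\pi_\lambda=R^\pi\ell(\Vinf,\pi)\ge R^\pi b,
\]
with equality at $\pi=\piinf$.
\end{proof}

For every $\pi$, we have $0\le R^\pi b\le\delta$ by \eqref{eq:R} and
Lemma~\ref{lem:fp}(i). Likewise $0\le V^\pi_\lambda-V^\pi\le\kappa$, because
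$0\le-\H(\pi)\le\log|\A|$. Inserting these bounds in Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:value}
0\le\Vinf-V^*_\lambda\le\delta,\qquad 0\le\Vinf-V^*\le\delta+\kappa.
\end{equation}
Thus, when $V^*$ is replaced by $\Vinf$, each $q_{sa}$ rises by an amount in
$[0,\gamma(\delta+\kappa)]$. It follows that
\begin{equation}\label{eq:gap}
g_{sa}:=q_{sa_s^*}(\Vinf)-q_{sa}(\Vinf)\ \ge\ g-\gamma(\delta+\kappa)
\qquad\text{for }a\ne a_s^*.
\end{equation}

\subsection{The non-regularized MDP}\label{sec:nonreg}

\begin{theorem}\label{thm:nonreg}
Let $\lambda=0$. Then $0\le\Vinf-V^*\le\delta$. If $\gamma\delta<g$, then
$\piinf=\pi^*$.
\end{theorem}

\begin{proof}
Here $\kappa=0$, so the value bound is \eqref{eq:value}. If $\gamma\delta<g$,
then by \eqref{eq:gap} the only maximizer of $q_{sa}(\Vinf)$ is $a_s^*$.
Lemma~\ref{lem:fp}(ii) gives $\piinf=\pi^*$.
\end{proof}

\begin{remark}
Theorem~3.6 of \cite{ZY} assumes that $\rho$ is uniform, $0<\alpha<g/3$ and
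$\beta>|\S|/((1-\gamma)^2\alpha)$. Then $\delta<\alpha<g/3$, and
Theorem~\ref{thm:nonreg} yields its conclusions,
$\|\Vinf-V^*\|_\infty\le\alpha$ and $\piinf=\pi^*$. Replacing $|\S|$ by
$1/\min_s\rho_s$ gives the extension in \cite[Remark~3.7]{ZY}.
\end{remark}

\subsection{The regularized MDP}\label{sec:reg}

\begin{theorem}\label{thm:reg}
Let $\lambda>0$. Then, for every $s$,
\[
0\le\Vinf_s-(V^*_\lambda)_s\le\delta,\qquad
\KL\big((\pi^*_\lambda)_s\,\|\,\piinf_s\big)\le\frac{\gamma\delta}{\lambda}.
\]
If $\gamma(\delta+\kappa)<g$, then $a_s^*$ is the only maximizer of
$q_{sa}(\Vinf)$, and
\begin{equation}\label{eq:KL}
\KL(\pi^*_s\|\piinf_s)
=\log\Big(1+\sum_{a\ne a_s^*}e^{-g_{sa}/\lambda}\Big)
\le(|\A|-1)\,e^{-(g-\gamma(\delta+\kappa))/\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
The value bound is \eqref{eq:value}. The distributions $(\pi_\lambda^*)_s$ and
$\piinf_s$ normalize the weights $\exp(q_{sa}(V)/\lambda)$ at $V=V^*_\lambda$
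and at $V=\Vinf$. In passing from the first to the second, each weight, and
hence their sum, is multiplied by a factor in $[1,e^{\gamma\delta/\lambda}]$.
Therefore $(\pi^*_\lambda)_{sa}/\piinf_{sa}\le e^{\gamma\delta/\lambda}$ for
all $a$, which bounds the first divergence.

The equality in \eqref{eq:KL} is
$\KL(\pi^*_s\|\piinf_s)=-\log\piinf_{sa_s^*}$, written out with
Lemma~\ref{lem:fp}(ii). The remaining claims follow from \eqref{eq:gap} and
$\log(1+x)\le x$.
\end{proof}

\begin{remark}\label{rmk:gamma}
Theorem~3.10 of \cite{ZY} assumes that $\rho$ is uniform and
$\beta>2|\S|/(\epsilon(1-\gamma)^2)$, that is, $\delta<\epsilon/2$.
Theorem~\ref{thm:reg} then gives $\|\Vinf-V_\lambda^*\|_\infty<\epsilon/2$, and
bounds the first divergence by $\epsilon\gamma/(2\lambda)$, half of the bound
stated there. The further hypotheses in \cite{ZY} are $\epsilon<g/3$ and
$\lambda<\epsilon(1-\gamma)/(2\log|\A|)$, the latter meaning
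$\kappa<\epsilon/2$. They imply $\gamma(\delta+\kappa)<g/3$. So \eqref{eq:KL}
holds, our $g_{sa}$ are those of \cite{ZY}, and the divergence is at most
$(|\A|-1)e^{-2g/(3\lambda)}$.

The equality in \eqref{eq:KL} is printed in \cite{ZY} with exponent
$-\gamma g_{sa}/\lambda$. The factor $\gamma$ is a slip: the soft-max formula
for $\piinf$ in that paper agrees with Lemma~\ref{lem:fp}(ii) and gives
$-g_{sa}/\lambda$. Since $g_{sa}>0$, the printed expression remains valid as an
upper bound, and \eqref{eq:KL} implies that bound.
\end{remark}

\section{An Example}\label{sec:ex}

The proofs are now complete. The following example shows that stationarity
cannot replace Definition~\ref{def:fp}, and that the condition $\gamma\delta<g$
is asymptotically sharp.

Take $\lambda=0$, $\S=\{1,\dots,n\}$ with $n\ge3$, $\A=\{1,2\}$ and uniform
$\rho$. States $1$ and $2$ are absorbing. From any other state, action $a$
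leads to state $a$. The rewards are $r_{s1}=0$ and $r_{s2}=-1$ for all $s$.
Then $V^*=0$, $a_s^*=1$ and $g=1$.

Let $\hat\pi$ play action $1$ in the absorbing states and action $2$ elsewhere.
Let $\hat V$ be the unique solution of $G_V(\hat V,\hat\pi)=0$. For every
$\beta$, the pair $(\hat V,\hat\pi)$ is stationary, although
$\hat\pi\ne\pi^*$.

The residual $\hat b=\ell(\hat V,\hat\pi)$ is given by
\[
\beta\hat b_1=\frac1{1-\gamma},\qquad
\beta\hat b_2=\frac{1+\gamma(n-2)}{1-\gamma},\qquad
\beta\hat b_s=1\quad(s\ge3).
\]
Since $\hat V_s=\hat b_s/(1-\gamma)$ for $s=1,2$, we obtain
\[
q_{s2}(\hat V)-q_{s1}(\hat V)=\frac{\gamma^2(n-2)}{\beta(1-\gamma)^2}-1
\qquad(s\ge3).
\]
Suppose that $\beta<\gamma^2(n-2)/(1-\gamma)^2$. Then $\hat\pi$ plays the
unique maximizer of $q_{sa}(\hat V)$ in every state, so
$\ell(\hat V,\pi)\ge\hat b>0$ for all $\pi$. With $V^k\equiv\hat V$ and any
$\pi^0>0$, the iterates of \eqref{eq:actor} therefore converge geometrically to
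$\hat\pi$. Hence $(\hat V,\hat\pi)$ is a fixed point with a suboptimal policy.

Theorem~\ref{thm:nonreg} rules out such fixed points for
$\beta>\gamma n/(1-\gamma)^2$. The ratio of the two thresholds is
$\gamma(n-2)/n$, which tends to $1$ as $n\to\infty$ and $\gamma\to1$.

\begin{thebibliography}{9}

\bibitem{Far}
A.-m. Farahmand.
Action-gap phenomenon in reinforcement learning.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{GSP}
M. Geist, B. Scherrer, and O. Pietquin.
A theory of regularized Markov decision processes.
In \emph{International Conference on Machine Learning}, 2019.
arXiv:1901.11275.

\bibitem{HS}
J. Hofbauer and K. Sigmund.
\emph{Evolutionary Games and Population Dynamics}.
Cambridge University Press, 1998.

\bibitem{Algae}
O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans.
AlgaeDICE: Policy gradient from arbitrary experience.
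arXiv:1912.02074, 2019.

\bibitem{Put}
M. L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem{YZ}
L. Ying and Y. Zhu.
A note on optimization formulations of Markov decision processes.
arXiv:2012.09417, 2020.

\bibitem{ZY}
Y. Zhu and L. Ying.
Variational actor-critic algorithms.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 29, Article 20,
2023. arXiv:2108.01215.

\end{thebibliography}

\end{document}
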